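\documentclass[10pt]{scrartcl}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\linhull}{span}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

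\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}

\begin{document}
\title{Typical Lipschitz Regularity of Deep ReLU Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}
\begin{abstract}
On each region of its input space, a deep rectifier network is affine, and its linear part combines rank one atoms with coefficients that are sums over paths. From this decomposition Heinecke and Hwang derived a Lipschitz bound proportional to the number of active paths. We show, under the same hypotheses, that for all but a small fraction of the signs of the parameters this number can be replaced essentially by its square root, on all regions at once. The weight size that gives stability at width $N$ and every depth then rises from $1/N$ to the asymptotically sharp $\sqrt{2/N}$. For Gaussian parameters we find the exact asymptotics of the Lipschitz constant, for every pair of norms and arbitrary layerwise bias variances. With $d\ge2$ inputs, one output, $L$ layers and $N\gg dL\log L$, it is $(1+o(1))\sqrt{2(d-1)\log L+2\log(K+1)}$, where $K$ counts the hidden layers from the first biased one onwards.
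\end{abstract}

\section{Introduction}

A deep neural network with rectified linear units (ReLUs) represents signals through a large collection of affine linear maps, one for each polytope of a partition of the input space. Its sensitivity to perturbations is decided by the steepest member of this collection. Heinecke and Hwang~\cite{HH} described every member by an atomic decomposition, and estimated its norm by adding up the moduli of the contributions of all paths through the network. These contributions have signs, and one expects them to cancel. The difficulty is that they have to cancel on every polytope, while the polytopes are selected by the same weights that form the paths. Section~\ref{history} reviews what is known about this problem, and Section~\ref{main} contains our results and their proofs.

We make two contributions. Theorem~\ref{signs} is a family of estimates for the atomic decomposition that holds for arbitrary widths, depth and magnitudes of the parameters. Its limiting case is the path bound of~\cite{HH}. Its other cases give square root cancellation for most signs, and lead to the threshold for stability in Corollary~\ref{threshold}. For Gaussian parameters, Theorem~\ref{coeff} describes how the coefficients of the decomposition vary from region to region. It implies that the collection behaves like $(K+1)(L-1)^{d-1}$ independent maps, whatever the width beyond $dL\log L$. This yields the Lipschitz constant up to a factor $1+o(1)$ in Theorem~\ref{sharp}. The best previous result~\cite{Dirksen} gives its order of magnitude, for networks with one output, no biases and width at least of order $dL^6\log L$.

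\section{From worst-case estimates to typical representations}\label{history}

\textit{Deep representations:}
Let $\rho(t)=\max(0,t)$ act componentwise, and let $M_k\bx=\bW_k\bx+\bb_k$ map $\R^{N_{k-1}}$ to $\R^{N_k}$. For $L\geq2$ we consider the ReLU representation
\[
\cM_L=M_L\circ\rho\circ M_{L-1}\circ\cdots\circ\rho\circ M_1 .
\]
We write $d=N_0$, $m=N_L$, $H=L-1$, $n=N_1+\cdots+N_H$ and $N=\max_{1\le k\le H}N_k$. For $\theta=(\theta_1,\ldots,\theta_H)\in\{0,1\}^n$ put
\[
\bD_k=\diag(\theta_k),\qquad s_k=|\spt\theta_k|,\qquad \bB^\theta=\bD_H\bW_H\cdots\bD_1\bW_1,\qquad \bA^\theta=\bW_L\bB^\theta .
\]
On the region where $\theta$ lists the active neurons, $\cM_L$ has linear part $\bA^\theta$. By \cite[Theorem~5]{HH},
\begin{align}\label{atomic}
\bA^\theta=\sum_{i_1\in\spt\theta_1,\ldots,i_H\in\spt\theta_H}w_{H,i_Hi_{H-1}}\cdots w_{2,i_2i_1}\;\bw_{L,:i_H}\otimes\bw_{1,i_1:},
\end{align}
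where the atoms are outer products of columns of $\bW_L$ and rows of $\bW_1$. We call $\bB^\theta$ the \emph{coefficient map}, as it assigns to a signal the coefficients of the columns of $\bW_L$. If these columns and rows are normalized, and $C$ bounds the moduli of the entries of $\bW_2,\ldots,\bW_H$, then \cite[Theorem~6]{HH} gives
\begin{align}\label{HHbound}
\|\bA^\theta\|\le C^{L-2}\prod_{k=1}^Hs_k\qquad\text{and}\qquad \Lip(\cM_L)\le N(CN)^{L-2}.
\end{align}
The resulting conditions for stability at all depths are $C\le1/N$ or, by the product bound of~\cite{Szegedy}, spectral norms at most $1$.

\medskip
\textit{Certificates:}
Computing $\Lip(\cM_L)$ is NP-hard~\cite{Virmaux}. Finer upper bounds come from averaged operators~\cite{Combettes}, semidefinite programming~\cite{Fazlyab,Wang} and path norms~\cite{Gonon}. These bounds hold for all biases simultaneously. Since suitable large biases activate every neuron near the origin, none of them is smaller than $\|\bW_L\cdots\bW_1\|$. We will see that for Gaussian parameters this is exponentially larger than the truth.

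\medskip
\textit{Random representations:}
The variance $2/N$ was proposed in~\cite{He}, and the Jacobian at one fixed input was analyzed for general symmetric weights by Hanin and Nica~\cite{HaninNica}. Bounds that are uniform over all inputs were obtained for Gaussian weights in~\cite{Buchanan,Geuchen}. The closest work is that of Dirksen, Finke, Geuchen, St\"oger and Voigtlaender~\cite{Dirksen}. For one output, zero biases and $N\gtrsim dL^6\log L$, they show that the Lipschitz constant has order $\sqrt{d\log L}$, with analogues for $\ell_p$-norms. For biases from a fixed symmetric subexponential distribution with bounded density, their upper bound is of order $\sqrt d\,(\sqrt L+\sqrt{\log N})$.

\medskip
\textit{Origin of the methods:}
Counting sign changes by the cells of a hyperplane arrangement goes back to Wendel~\cite{Wendel} and Cover~\cite{Cover}. Lemma~\ref{reflect} adapts this idea. Its part (ii) is essentially due to~\cite{HaninNica}, and a comparison of random networks with arrangements was proposed by Hanin and Rolnick~\cite{HaninRolnick}. Martingales along the layers are used in~\cite{Buchanan}. Conditioning on the hidden layers, and then using chaining and Gaussian comparison in the last one, is the strategy of~\cite{Geuchen,Dirksen}. Here it is combined with a metric that accounts for the biases, an encoding of every region by a net point and fewer than $2d$ neurons, and a proof that distant regions have almost orthogonal coefficients.

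\paragraph{Notation:}
The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\ba\wedge\ba'\|^2=\|\ba\|^2\|\ba'\|^2-\ip{\ba}{\ba'}^2$. The letters $c,c'$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\lesssim$ are absolute as well. We use the following standard facts, see~\cite{Vershynin}. Here $\bg$ and $\bW$ have independent standard Gaussian entries, $w(U)=\E\sup_{\bv\in U}\ip{\bg}{\bv}$ and $\operatorname{rad}U=\sup_{\bv\in U}\|\bv\|$.
\begin{itemize}
\item Concentration: if $F$ is $\lambda$-Lipschitz, then $\E e^{t(F(\bg)-\E F(\bg))}\le e^{\lambda^2t^2/2}$ for all $t$.
\item Sudakov--Fernique: of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum.
\item Dudley: $w(U)\lesssim\int_0^{\operatorname{rad}U}\sqrt{\log\operatorname{cov}(U,t)}\,dt$, where $\operatorname{cov}(U,t)$ is the covering number at radius $t$.
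\item Chevet: $\E\sup_{\bv\in U,\bz\in Z}\ip{\bz}{\bW\bv}\lesssim w(Z)\operatorname{rad}U+w(U)\operatorname{rad}Z$.
\end{itemize}

\section{Uniform estimates for ReLU representations}\label{main}

Any improvement of~\eqref{HHbound} under the same hypotheses has to exclude some choices of signs.

\begin{exam}\label{extremal}
Let $d=m=1$, let all hidden widths be $N$ and let the biases vanish. If all entries of $\bW_1$ and $\bW_L$ equal $1$ and all other weights equal $C$, then $\cM_L(x)=N(CN)^{L-2}\rho(x)$. Thus \eqref{HHbound} is attained.
\end{exam}

\paragraph{Configurations and reflections:}
For every $\theta\in\{0,1\}^n$ define affine maps by
\[
\ba_0^\theta(\bx)=\bx,\qquad \by_k^\theta=M_k\ba_{k-1}^\theta,\qquad \ba_k^\theta=\bD_k\by_k^\theta ,
\]
and let $y_j^\theta$ be the component that belongs to the hidden neuron $j$. We attach to each hidden neuron a tie-breaking sign $\nu_j\in\{\pm1\}$, count it among the parameters, and set $\sgn y_j^\theta(\bx)=\nu_j$ if $y_j^\theta$ vanishes identically. These signs do not affect $\cM_L$, and the convention of~\cite{HH} is $\nu_j=-1$. We call $\theta$ a \emph{configuration}, and write $\theta\in\Theta$, if the open polytope
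\[
R^\theta=\{\bx\colon \sgn y_j^\theta(\bx)=2\theta_j-1\text{ for all }j\}
\]
is non-empty. Call $\bx$ \emph{generic} if it is not a zero of any $y_j^\theta\not\equiv0$, $\theta\in\{0,1\}^n$. By induction on the layers, a generic $\bx$ lies in exactly one polytope $R^{\theta(\bx)}$, and on $R^\theta$ the output of layer $k$ is $\ba_k^\theta$. Generic points are dense, so $\Lip(\cM_L)=\max_{\theta\in\Theta}\|\bA^\theta\|$, and likewise for other norms.

Given diagonal $\pm1$ matrices $\bS_1,\ldots,\bS_H$, and $\bS_0=\bI$, $\bS_L=\bI$, the corresponding \emph{reflection} of the parameters is
\[
(\bW_k,\bb_k,\nu_k)\mapsto(\bS_k\bW_k\bS_{k-1},\bS_k\bb_k,\bS_k\nu_k).
\]
For fixed $\theta$ it multiplies $\by_k^\theta$ and $\ba_k^\theta$ by $\bS_k$, and it preserves every term of~\eqref{atomic}. It does change which $\theta$ are configurations. In the sequel, $\vartheta$ is uniform on $\{0,1\}^n$ and independent of the parameters, as in dropout with rate $1/2$, and
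\[
\Phi=\sum_{i=0}^d\binom ni\le(NL)^d .
\]

\begin{lem}\label{reflect}
Let the parameters be random with a reflection invariant law. For each $\theta$, let $F(\theta)\ge0$ be a reflection invariant function of the parameters.
\begin{itemize}
\item[(i)] We have $\E\sum_{\theta\in\Theta}F(\theta)\le\Phi\,\E F(\vartheta)$.
\item[(ii)] If $\bx$ is almost surely generic, then $\E F(\theta(\bx))=\E F(\vartheta)$.
\end{itemize}
\end{lem}
\begin{proof}
Fix $\theta$ and the parameters. After the reflection with diagonal entries $S_j$, a point $\bx$ lies in the polytope of $\theta$ if and only if
\[
S_j=(2\theta_j-1)\sgn y_j^\theta(\bx)\quad\text{for all }j,
\]
where $y_j^\theta$ refers to the original parameters. For generic $\bx$ this singles out one of the $2^n$ reflections. As $\bx$ varies, at most $\Phi$ reflections arise, because $n$ hyperplanes cut $\R^d$ into at most $\Phi$ cells. Averaging over the reflections gives $\E[1_{\{\theta\in\Theta\}}F(\theta)]\le2^{-n}\Phi\,\E F(\theta)$ and $\E[1_{\{\theta(\bx)=\theta\}}F(\theta)]=2^{-n}\E F(\theta)$. Now sum over $\theta$.
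\end{proof}

\subsection{Affine linear maps with prescribed magnitudes}

Here we start from an arbitrary ReLU representation and multiply each parameter by an independent uniform sign. Probabilities are thus fractions of sign patterns. We assume that the rows of $\bW_1$ and the columns of $\bW_L$ are normalized, and that $C$ bounds the moduli of the other weights. Nothing is assumed about the magnitudes of the biases.

\begin{thm}\label{signs}
Let $0<\delta<1$.
\begin{itemize}
\item[(i)] For every integer $q\ge1$, with probability at least $1-\delta$, all configurations satisfy $\|\bA^\theta\|_F\le(\Phi/\delta)^{1/(2q)}\beta_q(\theta)$, where
\[
\beta_q(\theta)=C^{L-2}\Big(s_1\min\{q,s_H\}\prod_{k=2}^H\min\{s_k+q-1,\;s_ks_{k-1}\}\Big)^{1/2}.
\]
\item[(ii)] Let $q=\lceil\log(\Phi/\delta)\rceil\le d\log(NL)+\log(e/\delta)$. Then each of the estimates
\begin{align*}
\|\bA^\theta\|&\le\sqrt{eq}\;C^{L-2}\prod_{k=1}^H\sqrt{s_k+q}\quad\text{for all }\theta\in\Theta,\\
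\Lip(\cM_L)&\le\sqrt{eqN}\,\Big(C\sqrt{(N+3q)/2}\Big)^{L-2}
\end{align*}
holds with probability at least $1-\delta$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Fix $\theta$, an index $2\le k\le H$, and a vector $\bv$ supported in $\spt\theta_{k-1}$. The entries of $\bW_k\bv$ are independent. Their even moments are at most those of a centered Gaussian of variance $C^2\|\bv\|^2$, as one sees by expanding the powers. The moments of the chi-square distribution and the inequality of arithmetic and geometric means therefore give
\begin{align}\label{moment}
\E\|\bD_k\bW_k\bv\|^{2q}\le(C\|\bv\|)^{2q}\prod_{i=0}^{q-1}(s_k+2i)\le(C\|\bv\|)^{2q}(s_k+q-1)^q .
\end{align}
Also $\|\bD_k\bW_k\bv\|^2\le C^2s_ks_{k-1}\|\bv\|^2$ for all signs. For the last layer, let $\bv$ be supported in $\spt\theta_H$. The same comparison and Minkowski's inequality give
\begin{align}\label{lastlayer}
\big(\E\|\bW_L\bv\|^{2q}\big)^{1/q}\le\sum_iq\sum_jw_{L,ij}^2v_j^2=q\|\bv\|^2,
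\end{align}
and $\|\bW_L\bv\|^2\le s_H\|\bv\|^2$ for all signs. By Minkowski's inequality these bounds extend from vectors to matrices with the Frobenius norm. Starting from $\|\bD_1\bW_1\|_F^2=s_1$ and conditioning layer by layer, we get $\E\|\bA^\theta\|_F^{2q}\le\beta_q(\theta)^{2q}$. Apply Lemma~\ref{reflect}(i) to $F(\theta)=(\|\bA^\theta\|_F/\beta_q(\theta))^{2q}$, with $0/0=0$, and then Markov's inequality.

(ii) The first estimate follows from (i). For the second, let $Y_N$ be binomial with parameters $N$ and $1/2$. From $\E Y_N^q=\frac N2\E(1+Y_{N-1})^{q-1}$ we obtain by induction on $q$ that
\begin{align}\label{binomial}
(\E Y_N^q)^{1/q}\le(N+q-1)/2 .
\end{align}
The support sizes of $\vartheta$ are independent binomials. Hence Lemma~\ref{reflect}(i) yields
\[
\E\Lip(\cM_L)^{2q}\le\Phi\,\E\beta_q(\vartheta)^{2q}\le\Phi\,(qN)^q\big(C^2(N+3q)/2\big)^{q(L-2)},
\]
and Markov's inequality applies again.
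\end{proof}

If $\delta$ is smaller than the probability of a single sign pattern, then (i) holds for all signs. Letting $q\to\infty$ then gives $\|\bA^\theta\|_F\le C^{L-2}\prod_ks_k$, so the theorem contains~\eqref{HHbound}. We next determine how large the weights may be if the depth is unrestricted.

\begin{cor}\label{threshold}
(i) Suppose that the columns of $\bW_2,\ldots,\bW_H$ have norm at most $\sqrt2$. This holds if $C\le\sqrt{2/N}$, or if the original matrices have spectral norm at most $\sqrt2$. Then
\[
\E\Lip(\cM_L)\le(NL)^d\sqrt{dN}\,\Big(1-\frac1{8N}\Big)^{L-2},
\]
which is bounded in $L$ for fixed $N$ and $d$.\\
(ii) If all hidden widths equal $N$, and all entries of $\bW_2,\ldots,\bW_H$ have modulus $C>(1+3/N)\sqrt{2/N}$, then $\E\Lip(\cM_L)$ grows exponentially in $L$.
\end{cor}
\begin{proof}
Let $\bD_k=\diag(\vartheta_k)$.

(i) For fixed $\by\ne0$ we have $\|\bD_k\by\|^2=\frac12\|\by\|^2(1+Z)$, where $Z$ is symmetric, $|Z|\le1$ and $\E Z^2=\sum_iy_i^4/\|\by\|^4\ge1/N$. As $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$ and $\E\|\bW_k\bv\|^2\le2\|\bv\|^2$, it follows that $\E\|\bD_k\bW_k\bv\|\le(1-\frac1{8N})\|\bv\|$ for $2\le k\le H$. Moreover $\E\|\bW_L\bv\|\le\|\bv\|$, and the column norms of $\bW_1$ sum to at most $\sqrt{dN}$. Bound $\|\bA^\vartheta\|$ by the sum of its column norms and use Lemma~\ref{reflect}(i).

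(ii) Lemma~\ref{reflect}(ii) gives $\E\Lip(\cM_L)\ge\E\|\bA^\vartheta\bu\|$, where $\bu$ is the first row of $\bW_1$. By H\"older's inequality, $\E Y^{1/2}\ge(\E Y)^{3/2}(\E Y^2)^{-1/2}$ for $Y\ge0$. For $Y=\|\bD_k\bW_k\bv\|^2$ we have $\E Y=C^2N\|\bv\|^2/2$, and $(\E Y^2)^{1/2}\le(1+3/N)\E Y$ by \eqref{moment} and~\eqref{binomial}. Similarly \eqref{lastlayer} gives $\E\|\bW_L\bv\|\ge\|\bv\|/2$, while $\E\|\bD_1\bW_1\bu\|\ge1/2$. Thus $\E\Lip(\cM_L)\ge\frac14\big(C\sqrt{N/2}\,/(1+3/N)\big)^{L-2}$.
\end{proof}

\subsection{Input space geometry}

From now on $\cM_L$ is a \emph{Gaussian representation}. This means that $d\ge2$, all hidden widths equal $N$, and the parameters are independent and distributed as follows. For $k\le H$, the entries of $\bW_k$ and $\bb_k$ are centered Gaussians with variances $2/N$ and $2\tau_k^2/N$, where the numbers $\tau_k\ge0$ are arbitrary. The entries of $\bW_L$ are standard Gaussian, the $\nu_j$ are uniform, and $\bb_L$ plays no role. The weights are scaled as in~\cite{Dirksen}. Put
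\[
\sigma_k=(\tau_1^2+\cdots+\tau_k^2)^{1/2},\qquad K=|\{k\le H\colon\sigma_k>0\}|,\qquad \cN=(K+1)H^{d-1}.
\]
For $\bx,\bx'\ne0$ let $\psi_k(\bx,\bx')$ be the angle between $(\bx,\sigma_k)$ and $(\bx',\sigma_k)$ in $\R^{d+1}$, and let
\[
\Psi(\bx,\bx')=\sum_{k=1}^H\psi_k(\bx,\bx').
\]
This pseudometric will govern the coefficient maps, and $\cN$ measures the size of the input space with respect to it.

\begin{lem}\label{geometry}
(i) For $0<\delta\le1$, the set $\R^d\setminus\{0\}$ is a union of at most $\cN(c'/\delta)^d$ sets of $\Psi$-diameter at most $\delta$.\\
(ii) Let $0<\gamma\le1/2$ and $\|\bu\|=1$. There are at least $\cN(c\gamma^3)^d$ pairwise non-parallel points, any two of which satisfy $|\ip{\bu}{\bx}|\le\gamma\|\bx\|$, $\ip{\bx}{\bx'}\ge0$ and $\Psi(\bx,\bx')\ge\gamma^{-2}$.
\end{lem}
\begin{proof}
Write $\bx=r\omega$ with $\|\omega\|=1$. The polar angle of $(\bx,\sigma_k)$ is $\arctan(r/\sigma_k)$, read as $\pi/2$ if $\sigma_k=0$. It is non-decreasing in $r$, and the sum $h(r)$ of these angles ranges over an interval of length $\pi K/2$. The triangle inequality on the sphere gives
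\[
|h(r)-h(r')|\le\Psi(r\omega,r'\omega')\le|h(r)-h(r')|+H\angle(\omega,\omega').
\]
For (i), cut the range of $h$ into $O((K+1)/\delta)$ intervals of length at most $\delta/2$, and the sphere into $(c'H/\delta)^{d-1}$ sets of angular diameter at most $\delta/(2H)$.

For (ii), let $J=2\gamma^{-2}$ and $k_0=\lceil H/2\rceil$. At least $K/2$ indices $k\ge k_0$ have $\sigma_k>0$. Hence, for $r>\sigma_{k_0}$, the function $h$ still ranges over an interval of length at least $\pi K/8$. Choose at least $c(K+1)/J$ such radii whose values of $h$ are $J$ apart. At each of them, the layers $k\le k_0$ alone give $\Psi(r\omega,r\omega')\ge H\|\omega-\omega'\|/3$.

Take coordinates in which the last entry of $\bu$ vanishes. Use the directions $\omega=(\bw,\sqrt{1-\|\bw\|^2})$, where $\bw$ runs through a maximal $3J/H$-separated subset of the ball of radius $\gamma/2$ in $\R^{d-1}$. There are at least $(\gamma H/(6J))^{d-1}$ of them. The points $r\omega$ satisfy the three inequalities strictly, and a small perturbation makes them pairwise non-parallel.
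\end{proof}

\subsection{Coefficient maps}

We write $N=TdH\log H$, and assume that $H$ and $T$ exceed a sufficiently large absolute constant. Set $\Lambda=n/d$, $p=d\log\Lambda$ and $\epsilon=\sqrt{Hp/N}$. Since $\Lambda=TH^2\log H$,
\begin{align}\label{sizes}
\Lambda\ge H^2,\qquad p\le(3+\log T)\,d\log H,\qquad \epsilon^2\le\frac{3+\log T}T,\qquad \cN\le e^p,\qquad \Phi\le(e\Lambda)^d\le e^{2p}.
\end{align}

It is convenient to make the maps homogeneous. Write $\bb_k=\tau_k\bw_k$, so that $\bar\bW_k=[\bW_k,\bw_k]$ has independent centered Gaussian entries of variance $2/N$. For $X=(\bx,t)\in\R^{d+1}$ define the linear maps
\[
\ba_0^\theta(X)=\bx,\qquad \bar\ba_k^\theta(X)=(\ba_{k-1}^\theta(X),\tau_kt),\qquad \by_k^\theta=\bar\bW_k\bar\ba_k^\theta,\qquad \ba_k^\theta=\bD_k\by_k^\theta ,
\]
and the seminorms $|X|_k=(\|\bx\|^2+\sigma_k^2t^2)^{1/2}$. For $t=1$ these are the earlier maps, while $\ba_H^\theta(\bu,0)=\bB^\theta\bu$.

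The mean effect of one layer is given by a known formula~\cite{ChoSaul,HandVoroninski}, which follows by integrating in polar coordinates. If $\ba,\ba'$ are unit vectors at angle $\phi$, then
\begin{align}\label{kernel}
2\,\E\big[1_{\{\ip{\bg}{\ba}>0\}}1_{\{\ip{\bg}{\ba'}>0\}}\bg\bg^\top\big]=\Big(1-\frac\phi\pi\Big)\bI+\frac{\sin\phi}\pi\mathbf M,
\end{align}
where $\mathbf M$ exchanges $\ba$ and $\ba'$ and vanishes on the orthogonal complement of their span. The next lemma controls the fluctuations about the mean.

\begin{lem}\label{martingale}
Let $(\cF_k)_{k=0}^H$ be a filtration and $\Omega_k\in\cF_{k-1}$. Let $\hat G_k$ be $\cF_k$-measurable vectors with at most six entries. Suppose that on $\Omega_k$, conditionally on $\cF_{k-1}$, the vector $\hat G_k$ is an average of $N$ independent vectors whose entries have subexponential norm $O(1)$. Let $G_k$ be its conditional mean, and suppose that on $\Omega_k$ the function $f$ has first and second derivatives $O(1)$ within distance $c$ of $G_k$. Then, with probability at least $1-e^{-40p}$,
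\[
\|\hat G_l-G_l\|=O(\epsilon)\qquad\text{and}\qquad\sum_{k\le l}\big(f(\hat G_k)-f(G_k)\big)=O(\epsilon)
\]
for every $l$ such that $\Omega_1,\ldots,\Omega_l$ occur.
\end{lem}
\begin{proof}
By Bernstein's inequality, $1_{\Omega_k}\|\hat G_k-G_k\|\lesssim\sqrt{p/N}$ for all $k$, outside an event of probability $e^{-41p}$. The remainders in the first order Taylor expansions of $f$ then sum to $O(Hp/N)=O(\epsilon^2)$. The linear terms $Y_k=1_{\Omega_k}\ip{\nabla f(G_k)}{\hat G_k-G_k}$ satisfy $\E[e^{tY_k}\mid\cF_{k-1}]\le e^{c't^2/N}$ for $|t|\le cN$. Taking $t=\pm\epsilon N/H$ shows that $|\sum_{k\le l}Y_k|>A\epsilon$ has probability at most $2e^{(c'-A)p}$. Choose $A$ large and sum over $l\le H\le e^p$.
\end{proof}

\begin{thm}\label{coeff}
For a Gaussian representation, (i) and (ii) hold with probability at least $1-e^{-2p}$.
\begin{itemize}
\item[(i)] For all $\theta\in\Theta$, $1\le k\le H$ and $X\in\R^{d+1}$, both $\|\ba_k^\theta(X)\|^2$ and $\|\bar\ba_k^\theta(X)\|^2$ equal $(1+O(\epsilon))|X|_k^2$. In particular, the rows of every coefficient map form a frame with bounds $1+O(\epsilon)$.
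\item[(ii)] For all $\theta,\theta'\in\Theta$ and all non-zero $\bx\in R^\theta$, $\bx'\in R^{\theta'}$,
\[
\|\bB^\theta-\bB^{\theta'}\|^2\lesssim\Psi(\bx,\bx')+\epsilon .
\]
\item[(iii)] Fix a unit vector $\bu$ and non-parallel $\bx,\bx'$ with $\ip{\bx}{\bx'}\ge0$ and $|\ip{\bu}{\bx}|\le\gamma\|\bx\|$. With probability at least $1-e^{-4p}$,
\[
|\ip{\bB^{\theta(\bx)}\bu}{\bB^{\theta(\bx')}\bu}|\lesssim\Psi(\bx,\bx')^{-1/2}+\gamma+\sqrt\epsilon .
\]
\end{itemize}
\end{thm}
\begin{proof}
Let $\cF_k$ be generated by $\nu$ and by $\bar\bW_j,\vartheta_j$ for $j\le k$.

(i) We first treat $\theta=\vartheta$. Fix $l$ and $X=(\bx,t)$ with $|X|_l=1$, and drop $\vartheta$ and $X$ from the notation. We have $\|\bar\ba_k\|^2=\|\ba_{k-1}\|^2+\tau_k^2t^2$. Given $\cF_{k-1}$, the number $\|\ba_k\|^2$ is the average of the $N$ variables $2\vartheta_{k,i}g_i^2\|\bar\ba_k\|^2$, with independent standard Gaussians $g_i$, and so has mean $\|\bar\ba_k\|^2$. Apply Lemma~\ref{martingale} with $f$ the identity and $\Omega_k=\{\|\bar\ba_k\|\le2\}$. By induction on $k\le l$, the event $\Omega_k$ occurs and both squared norms equal $|X|_k^2+O(\epsilon)$.

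A quadratic form is bounded on the unit sphere by twice its largest modulus on a $1/4$-net, and such a net needs at most $9^{d+1}\le e^p$ points. (If $\sigma_l=0$, nothing depends on $t$ and we work in $\R^d$.) Hence the assertion fails for $\vartheta$ with probability at most $He^{-39p}$. For fixed $\theta$ its failure is reflection invariant. By Lemma~\ref{reflect}(i), part (i) fails with probability at most $e^{-36p}$.

We note a consequence. On the half-space $t>0$, the maps $\bar\ba_k^\theta$, $\theta\in\Theta$, are the linear pieces of a continuous positively homogeneous map $\bar\ba_k$. By (i), this map and each of its pieces are $2$-Lipschitz for $|\cdot|_k$, and their value at $X$ has norm at least $|X|_k/2$. The normalized points $(\bx,1)/|(\bx,1)|_k$ and $(\bx',1)/|(\bx',1)|_k$ are at $|\cdot|_k$-distance at most $\psi_k(\bx,\bx')$. Therefore
\begin{align}\label{angles}
\angle\big(\bar\ba_k(\bx,1),\bar\ba_k(\bx',1)\big)\lesssim\psi_k(\bx,\bx'),\qquad\text{and likewise for each }\bar\ba_k^\theta,\ \theta\in\Theta.
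\end{align}

(ii) \emph{Encoding the configurations.} For a point $\bz$ and a set $E$ of hidden neurons, define $\theta=\theta(\bz,E)$ layer by layer: $\theta_j$ is the indicator of $y_j^\theta(\bz,1)>0$ if $j\notin E$, and has the opposite value if $j\in E$. Let $\delta=\Lambda^{-10}$. By Lemma~\ref{geometry}(i) there is a deterministic $\delta$-net $Z$ for $\Psi$ with $|Z|\le e^{11p}$. There are at most $(e\Lambda/2)^{2d}\le e^{3p}$ sets $E$ with $|E|\le2d$. We show that these data suffice to describe every configuration.

For a neuron $j$ in layer $k$ put $\hat y_j^\theta(\bz)=y_j^\theta(\bz,1)/|(\bz,1)|_k$. For $\bz\in Z$ and $|E|=2d$ consider the reflection invariant event
\begin{align}\label{smallball}
\|\bar\ba_k^\theta(\bz,1)\|\ge\tfrac12|(\bz,1)|_k\ \text{ for all }k,\qquad\text{and}\qquad\sum_{j\in E}\hat y_j^\theta(\bz)^2\le100\delta^2 .
\end{align}
For $\theta=\vartheta$, the variables $g_j=\sqrt{N/2}\;y_j^\vartheta(\bz,1)/\|\bar\ba_k^\vartheta(\bz,1)\|$ are independent standard Gaussians, by conditioning on the earlier layers. (If $\bar\ba_k^\vartheta(\bz,1)=0$, define $g_j$ using a fixed unit vector in its place.) The event \eqref{smallball} implies $\sum_{j\in E}g_j^2\le200N\delta^2$, which has probability at most
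\[
(100N\delta^2)^d/d!\le(\Lambda\delta^2)^d=e^{-19p}.
\]
By Lemma~\ref{reflect}(i), the probability that \eqref{smallball} occurs for some $\theta\in\Theta$, $\bz$ and $E$ is at most $e^{(2+11+3-19)p}=e^{-3p}$. Furthermore, $\|\bar\bW_k\|\le5$ for all $k\le H$ outside an event of probability $He^{-N/2}$. We exclude these two events and the failure of (i).

Let $\theta\in\Theta$ and $0\ne\bx\in R^\theta$. Choose $\bz\in Z$ with $\Psi(\bx,\bz)\le\delta$, and let $E$ consist of those $j$ for which $\theta_j$ is not the indicator of $y_j^\theta(\bz,1)>0$. Then $\theta=\theta(\bz,E)$. For $j\in E$ we have $\hat y_j^\theta(\bx)\hat y_j^\theta(\bz)\le0$, so
\[
\sum_{j\in E}\hat y_j^\theta(\bz)^2\le\sum_j\big(\hat y_j^\theta(\bz)-\hat y_j^\theta(\bx)\big)^2\le100\sum_k\psi_k(\bx,\bz)^2\le100\delta^2 .
\]
As \eqref{smallball} is excluded, $|E|<2d$.

\emph{Comparing two codes.} Fix $\bz,\bz'\in Z$, sets $E,E'$ of size at most $2d$, and $\bu$ in a $1/2$-net of the unit sphere of size at most $5^d$. There are at most $e^{29p}$ such choices. Let $\theta=\theta(\bz,E)$, $\theta'=\theta(\bz',E')$, $\bv_k=\ba_k^\theta(\bu,0)$ and $\bv_k'=\ba_k^{\theta'}(\bu,0)$. Let $\Omega_k$ be the event that $\|\bv_{k-1}\|,\|\bv_{k-1}'\|\le2$ and that $\bar\ba_k^\theta(\bz,1)$ and $\bar\ba_k^{\theta'}(\bz',1)$ are non-zero. Denote the angle between the last two vectors by $\phi_k$.

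Given $\cF_{k-1}$, the $i$-th entry of $\bv_k-\bv_k'$ depends only on the $i$-th row of $\bar\bW_k$. So on $\Omega_k$, the number $\|\bv_k-\bv_k'\|^2$ is an average of $N$ independent variables of subexponential norm $O(1)$. By~\eqref{kernel}, those belonging to neurons outside $E\cup E'$ have mean $\|\bv_{k-1}-\bv_{k-1}'\|^2+O(\phi_k)$. The others, at most $4d$ in the whole network, have mean $O(1)$. By Lemma~\ref{martingale}, outside an event of probability $e^{-11p}$,
\[
\|\bv_H-\bv_H'\|^2\lesssim\sum_k\phi_k+d/N+\epsilon
\]
for every choice for which all $\Omega_k$ occur.

If $(\bz,E)$ and $(\bz',E')$ are the codes found above for $\bx\in R^\theta$ and $\bx'\in R^{\theta'}$, then all $\Omega_k$ occur by (i). Moreover, \eqref{angles} and the triangle inequality give $\sum_k\phi_k\lesssim\Psi(\bx,\bx')+2\delta$. Since $\delta\le d/N\le\epsilon$, and the spectral norm is at most twice the maximum over the net, (ii) follows. The excluded events have total probability at most $e^{-2p}$.

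(iii) Almost surely $\bx$ and $\bx'$ are generic. Indeed, $y_j^\theta(\bx,1)$ is a polynomial in Gaussian variables, and for $\bx\neq0$ it is the zero polynomial only if $y_j^\theta\equiv0$. Let $\ba_k,\bar\ba_k$ be the values of $\ba_k^{\theta(\bx)},\bar\ba_k^{\theta(\bx)}$ at $(\bx,1)$, and let $\bv_k$ and $\bar\bv_k=(\bv_{k-1},0)$ be their values at $(\bu,0)$. Primes refer to $\bx'$.

Let $\Omega_k$ be the event that $\|\bar\bv_k\|,\|\bar\bv_k'\|\le2$ and that $\bar\ba_k,\bar\ba_k'$ are linearly independent. Their angle $\phi_k$ is at most $\pi/2$, by hypothesis if $k=1$, and because the entries are non-negative if $k>1$. Put
\[
\lambda_k=\phi_k/\pi,\qquad\Pi_k=\prod_{j\le k}(1-\lambda_j),\qquad\alpha_k=\ip{\bar\bv_k}{\bar\ba_k}/\|\bar\ba_k\|,\qquad\zeta_k=\ip{\bv_k}{\bv_k'},
\]
and let $P_k$ be the squared norm of the projection of $\bar\bv_k$ onto $\linhull\{\bar\ba_k,\bar\ba_k'\}$. Polarizing (i) gives $|\alpha_k|\lesssim\gamma+\epsilon$.

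\emph{One layer.} Condition on $\cF_{k-1}$, assume $\Omega_k$, and drop the index from $\phi_k,\lambda_k,\alpha_k$. Let $\hat\ba,\hat\ba'$ be the normalizations of $\bar\ba_k,\bar\ba_k'$. Write $\hat\ba'=\hat\ba\cos\phi+\be\sin\phi$ with a unit vector $\be\perp\hat\ba$, and let $\xi=\ip{\bar\bv_k}{\be}$, so that $P_k=\alpha^2+\xi^2$. The vectors
\[
\tilde\ba=\rho(\bar\bW_k\hat\ba),\qquad\tilde\be=\big(\rho(\bar\bW_k\hat\ba')-\tilde\ba\cos\phi\big)/\sin\phi
\]
have the same span as $\ba_k,\ba_k'$. Since $\cos\phi\ge0$ and $\rho$ is $1$-Lipschitz, the entries of $\tilde\ba,\tilde\be,\bv_k$ are bounded in modulus by those of $\bar\bW_k\hat\ba,\bar\bW_k\be,\bar\bW_k\bar\bv_k$. Their Gram matrix $\hat G_k$ is therefore an average as in Lemma~\ref{martingale}, however small $\phi$ is. Let
\[
\kappa=\frac{\sin\phi-\phi\cos\phi}\pi=\frac1\pi\int_0^\phi t\sin t\,dt\in[0,\lambda(1-\cos\phi)],\qquad\mu=\frac\kappa{\sin\phi}.
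\]
By~\eqref{kernel}, the conditional mean $G_k$ has the entries
\begin{gather*}
\E\|\tilde\ba\|^2=1,\qquad\E\ip{\tilde\ba}{\tilde\be}=\mu,\qquad\E\|\tilde\be\|^2=1-2\mu\cot\phi,\\
\E\ip{\bv_k}{\tilde\ba}=\alpha,\qquad\E\ip{\bv_k}{\tilde\be}=(1-\lambda)\xi+\mu\alpha .
\end{gather*}
For a Gram matrix of three vectors, let $f_1$ be the determinant of its leading $2\times2$ block. Let $f_2$ be the squared norm of the projection of the third vector onto the span of the first two. It is a polynomial in the entries divided by $f_1$. As $2\cos\phi+\kappa\le1+\cos\phi$,
\begin{align}
f_1(G_k)&=1-\frac{\kappa(2\cos\phi+\kappa)}{\sin^2\phi}\ge1-\lambda\ge\frac12,\label{fone}\\
f_2(G_k)&=\alpha^2+\frac{(1-\lambda)^2\xi^2}{f_1(G_k)}\le(1-\lambda)P_k+\lambda\alpha^2.\label{ftwo}
\end{align}
The ratio $r_k=\|\ba_k-\ba_k'\|^2/\|\bar\ba_k-\bar\ba_k'\|^2$ is also an average as in Lemma~\ref{martingale}. Since $\|\bar\ba_k-\bar\ba_k'\|^2\ge2\|\bar\ba_k\|\|\bar\ba_k'\|(1-\cos\phi)$, its conditional mean is
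\begin{align}\label{ratio}
1-2\kappa\|\bar\ba_k\|\|\bar\ba_k'\|/\|\bar\ba_k-\bar\ba_k'\|^2\ge1-\lambda .
\end{align}
We may thus apply Lemma~\ref{martingale} to $\log f_1(\hat G_k)$, $f_2(\hat G_k)$, $\log r_k$ and $\zeta_k$. Its conclusions and (i) hold together with probability at least $1-e^{-4p}$, and we assume them from now on. Then all $\Omega_k$ occur. The norm bounds follow from (i), and linear independence propagates because $f_1(\hat G_k)\ge1/2-O(\epsilon)>0$.

\emph{The product $\Pi_H$ is small.} Let $Q_k=\|\bar\ba_k\wedge\bar\ba_k'\|^2$ and $\Delta_k=\|\bar\ba_k-\bar\ba_k'\|^2$. Then $\Delta_1=\|\bx-\bx'\|^2$, $Q_1=\|\bx\wedge\bx'\|^2+\tau_1^2\Delta_1$, and
\[
\Delta_{k+1}=r_k\Delta_k,\qquad Q_{k+1}=f_1(\hat G_k)Q_k+\tau_{k+1}^2\Delta_{k+1}.
\]
By \eqref{fone}, \eqref{ratio} and the lemma, the product of the $r_k$, or of the $f_1(\hat G_k)$, over any interval of indices is at least half the product of the $1-\lambda_k$ over that interval. Solving the recursion gives
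\[
Q_k\ge\tfrac14\Pi_{k-1}\big(\|\bx\wedge\bx'\|^2+\sigma_k^2\|\bx-\bx'\|^2\big)=\tfrac14\Pi_{k-1}\|(\bx,\sigma_k)\wedge(\bx',\sigma_k)\|^2 .
\]
With (i) this yields $\sin\phi_k\ge\frac18\Pi_H^{1/2}\sin\psi_k(\bx,\bx')$. As $\psi_k(\bx,\bx')\le\pi/2$,
\begin{align}\label{Pi}
c\,\Pi_H^{1/2}\Psi(\bx,\bx')\le\sum_k\lambda_k\le\log(1/\Pi_H)\le2\Pi_H^{-1/2},\qquad\text{so}\qquad\Pi_H\lesssim1/\Psi(\bx,\bx').
\end{align}

\emph{The correlation is small.} The span of $\bar\ba_{k+1},\bar\ba_{k+1}'$ lies in $\linhull\{\ba_k,\ba_k'\}\times\R$, and the last entry of $\bar\bv_{k+1}$ vanishes. Hence $P_{k+1}\le f_2(\hat G_k)$. From \eqref{ftwo} and~\eqref{kernel} we get
\[
P_{k+1}\le(1-\lambda_k)P_k+\lambda_k\alpha_k^2+e_k,\qquad\zeta_k=(1-\lambda_k)\zeta_{k-1}+O(\lambda_kP_k^{1/2})+e_k',
\]
where all partial sums of $(e_k)$ and $(e_k')$ are $O(\epsilon)$. When these recursions are solved up to index $k$, the $j$-th term receives the weight $\Pi_k/\Pi_j$. The weights are monotone in $j$ and lie in $[0,1]$. By summation by parts, the errors therefore contribute $O(\epsilon)$. Also $\sum_{j\le k}\lambda_j\Pi_k/\Pi_j=1-\Pi_k$. Since $P_1\le1$ and $\zeta_0=1$, we obtain first $P_{k+1}\le\Pi_k+O(\gamma^2+\epsilon)$, and then, using $\Pi_{k-1}\le2\Pi_k$,
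\[
|\zeta_H|\lesssim\Pi_H+\Pi_H\sum_k\lambda_k\Pi_k^{-1/2}+\gamma+\sqrt\epsilon .
\]
Finally $\lambda_k\Pi_k^{-1/2}\le2(\Pi_k^{-1/2}-\Pi_{k-1}^{-1/2})$, so the sum is at most $2\Pi_H^{-1/2}$. Now \eqref{Pi} completes the proof.
\end{proof}

Together with Lemma~\ref{geometry}, the theorem counts the essentially different decompositions~\eqref{atomic}. Fix $0<t\le1/2$ and let $T$ be large. With high probability, the number of balls of radius $t$ needed to cover all coefficient maps lies between $c^d\cN$ and $(c'/t)^{2d}\cN$. These bounds involve neither the width nor the sizes of the non-zero biases.

\subsection{The Lipschitz constant}

Let $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal Y}$ be arbitrary norms on $\R^d$ and $\R^m$, and let $\Lip_{\mathcal X\to\mathcal Y}$ be the corresponding Lipschitz constant. With independent standard Gaussian vectors $\bg_i\in\R^m$, put
\[
\varrho=\max_{\|\bu\|_{\mathcal X}\le1}\|\bu\|,\qquad\cE(r)=\E\max_{1\le i\le r}\|\bg_i\|_{\mathcal Y}.
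\]

\begin{thm}\label{sharp}
For every $0<\eta<1$ there is a number $T_\eta$, depending only on $\eta$, with the following property. If $\cM_L$ is a Gaussian representation with $H\ge T_\eta$ and $N\ge T_\eta\,dH\log H$, then with probability at least $1-H^{-c\eta^2d}$,
\[
(1-\eta)\,\varrho\,\cE(\cN)\le\Lip_{\mathcal X\to\mathcal Y}(\cM_L)\le(1+\eta)\,\varrho\,\cE(\cN).
\]
In particular, for $m=1$, if $L\to\infty$ and $N/(dL\log L)\to\infty$, then
\begin{align}\label{law}
\frac{\Lip(\cM_L)}{\sqrt{2(d-1)\log L+2\log(K+1)}}\to1\quad\text{in probability},
\end{align}
uniformly in $d\ge2$ and in the bias variances.
\end{thm}
\begin{proof}
Rescale the norms so that $\varrho=1$ and $\max_{\|\by\|\le1}\|\by\|_{\mathcal Y}=1$. Let $Z$ be the dual unit ball of $\mathcal Y$, so that $\operatorname{rad}Z=1$ and $w(Z)=\cE(1)$. Let $R=\sqrt{d\log H}$, and let $\gamma$ be a small absolute multiple of $\eta$. By~\eqref{sizes}, for large $T_\eta$ we have $\epsilon\le\gamma^2$ and $\epsilon p\le\gamma^2R^2$. Testing with one unit vector of $Z$ shows $\cE(\cN)\ge c\sqrt{\log\cN}$, and hence $R\lesssim\cE(\cN)$. Concentration, applied to the maxima over $r'$ groups of $r$ vectors, gives
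\begin{align}\label{slow}
\cE(r)\le\cE(rr')\le\cE(r)+\sqrt{2\log r'} .
\end{align}
So for large $T_\eta$, changing $\cN$ by a factor of at most $(c'/\gamma)^{3d}\lceil H^{\gamma^2d}\rceil$ changes $\cE(\cN)$ by a factor $1+O(\gamma)$.

Choose $\bu_0$ with $\|\bu_0\|=\|\bu_0\|_{\mathcal X}=1$. Take points $\bx_1,\ldots,\bx_r$ from Lemma~\ref{geometry}(ii) for $\bu_0$, with $\cN(c\gamma^3)^d\le r\le\cN$. With probability at least $1-3e^{-p}$, parts (i) and (ii) of Theorem~\ref{coeff} hold, part (iii) holds for all pairs of these points, and $|\Theta|\le e^{3p}$. The last assertion uses Lemma~\ref{reflect}(i) with $F=1$. We condition on such hidden layers, so that only $\bW_L$ is random.

\emph{Lower bound.} The vectors $\bv_i=\bB^{\theta(\bx_i)}\bu_0$ satisfy $\|\bv_i\|^2=1+O(\gamma)$ and $\ip{\bv_i}{\bv_j}=O(\gamma)$ for $i\ne j$. Consider the process $\ip{\bz}{\bW_L\bv_i}$, indexed by $\bz\in Z$ and $i\le r$. The variance of its increment between $(\bz,i)$ and $(\bz',j)$ is at least $(1-c'\gamma)(\|\bz\|^2+\|\bz'\|^2)$ if $i\ne j$, and at least $(1-c'\gamma)\|\bz-\bz'\|^2$ if $i=j$. These are the increment variances of $\sqrt{1-c'\gamma}\,\ip{\bz}{\bg_i}$. By the Sudakov--Fernique inequality and~\eqref{slow},
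\[
\E\max_i\|\bW_L\bv_i\|_{\mathcal Y}\ge\sqrt{1-c'\gamma}\;\cE(r)\ge(1-O(\gamma))\cE(\cN).
\]
This maximum is a lower bound for $\Lip_{\mathcal X\to\mathcal Y}(\cM_L)$. It is a $2$-Lipschitz function of $\bW_L$, so it falls $\gamma R$ below its mean with probability at most $H^{-\gamma^2d/8}$.

\emph{Upper bound.} Let $V=\{\bB^\theta\bu\colon\theta\in\Theta,\ \|\bu\|=1\}$. Then $\Lip_{\mathcal X\to\mathcal Y}(\cM_L)\le\sup_{\bv\in V}\|\bW_L\bv\|_{\mathcal Y}$. Use a $t$-net for $\bu$, and either Theorem~\ref{coeff}(ii) with Lemma~\ref{geometry}(i) for $\delta=t^2$, or the bound on $|\Theta|$. This shows that $V$ contains an $O(t)$-net of size at most
\[
\cN(c'/t)^{3d}\quad\text{if }\sqrt\epsilon\le t\le1,\qquad\qquad e^{3p}(3/t)^d\quad\text{if }0<t<\sqrt\epsilon .
\]
Let $V_\gamma$ be the net for $t=\gamma$. Then $V\subset V_\gamma+U$ for a set $U\subset V-V$ with $\operatorname{rad}U\lesssim\gamma$. As $\operatorname{cov}(U,2t)\le\operatorname{cov}(V,t)^2$, Dudley's inequality gives
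\[
w(U)\lesssim\sqrt{\epsilon p}+\int_0^\gamma\sqrt{d\log(H/t)}\,dt\lesssim\gamma R .
\]
By Chevet's inequality and concentration, $\sup_{\bv\in U}\|\bW_L\bv\|_{\mathcal Y}\lesssim\gamma\cE(1)+\gamma R\lesssim\gamma\cE(\cN)$ with probability at least $1-H^{-d}$.

It remains to treat $V_\gamma$. Let $r'=|V_\gamma|\lceil H^{\gamma^2d}\rceil$. By concentration, $\max_{i\le r'}\|\bg_i\|_{\mathcal Y}\le\cE(r')+2$ with probability at least $1/2$. By independence, a single $\|\bg_i\|_{\mathcal Y}$ therefore exceeds $\cE(r')+2$ with probability at most $1/r'$. Each $\bW_L\bv$ has the law of $\|\bv\|\bg_1$, and $\|\bv\|\le1+O(\gamma)$ on $V$. A union bound and~\eqref{slow} now give
\[
\max_{\bv\in V_\gamma}\|\bW_L\bv\|_{\mathcal Y}\le(1+O(\gamma))(\cE(r')+2)\le(1+O(\gamma))\cE(\cN)
\]
with probability at least $1-H^{-\gamma^2d}$.

For large $T_\eta$, all failure probabilities sum to at most $H^{-\gamma^2d/9}$. This proves the first assertion. For $m=1$ we have $\cE(r)=(1+o(1))\sqrt{2\log r}$, which gives~\eqref{law}.
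\end{proof}

The limit \eqref{law} shows an effect of the biases that estimates up to constants cannot detect. Without biases, the Lipschitz constant is asymptotic to $\sqrt{2(d-1)\log L}$. A bias of any positive variance in any one of the first $L/2$ layers raises it to $\sqrt{2d\log L}$, and further biases change nothing. For the $\ell_r$-norm on the input, these values are multiplied by $\varrho=d^{\max\{0,1/2-1/r\}}$.

We add two observations for fixed $d$ and $m=1$. First, the exponent of $L$ in the width condition cannot be lowered. The proof of Corollary~\ref{threshold}(i) uses only reflection invariance and second moments of the weights, and for Gaussian representations it gives $\E\Lip(\cM_L)\lesssim d(NL)^d(1-\frac1{8N})^{L-2}$. This tends to zero if $N\le L/(20d\log L)$, so that \eqref{law} fails there.

Second, for a unit vector $\bu$, the variable $2^{-H}\|\bW_H\cdots\bW_1\bu\|^2$ has mean $1$ and variance $(1+2/N)^H-1$. In the regime of~\eqref{law}, $\|\bW_L\cdots\bW_1\|$ is therefore of order $2^{L/2}$ in probability. Every certificate that is valid for all biases is at least this large, while the Lipschitz constant is of order $\sqrt{\log L}$.

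Finally, our improvements concern typical signs, as Example~\ref{extremal} shows they must. They apply to the usual symmetric initializations, but make no claim about the particular signs that training selects. We have proved the exact asymptotics only for Gaussian parameters. Whether \eqref{law} persists for hidden weights $\pm\sqrt{2/N}$ is left open.

\end{document}
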